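# Sharp Generalization Certificates from the Stability of a Single Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Elmecker-Plakolm and Wicker (2026) bound the expected generalization gap of an arbitrary algorithm from one sample, by discounting its stability at Hamming distance $k$ by $e^{-\beta k}$. We determine how much such local information can certify. For the expected gap, we replace the discounted maximum by a Gaussian average over the radius. The new bound has no tuning parameter. At confidence 95% or higher and for large $n$, it is at most theirs for all $\beta$ simultaneously, and it can be polynomially smaller. A variant with prescribed weights attains the asymptotically least possible value. We then certify the *realized* gap, using only upper bounds on the training losses. Here the correct discount is $p/(p+k)$, where $p$ is the logarithm of the inverse failure probability, and we prove a matching lower bound for every stability profile. Under the growth condition for which their bound is $O(C/\sqrt n)$, our bound on the realized gap is $O(\sqrt{(1+C)/n})$.

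## 1 Introduction

A generalization guarantee is most useful when its hypotheses can be checked. Classical stability bounds are hard to check because they concern every possible training set. Formal verification supplies local information instead: it bounds the losses of all models obtainable by replacing $k$ points of the observed sample. Elmecker-Plakolm and Wicker (2026), henceforth EW, showed that this information controls the expected generalization gap, through a concentration inequality for smooth sensitivity. They proposed certificates for the realized gap as a direction for further work.

In this work, we ask for the best certificate that this information supports. For the expected gap, the answer is an average of the local stability over a Gaussian radius with standard deviation about $\sqrt n/2$. This gives the asymptotically best constant in the main theorem of EW and removes the need to choose their decay parameter. There are inputs on which our bound is $2/n$ while theirs is at least $n^{-3/4-o(1)}$ for every choice of that parameter.

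Our lower bound also exposes an obstruction. The expected gap depends on how the algorithm behaves on samples that were not drawn, so stability at radius $\sqrt n$ must be charged in full. The realized gap escapes this obstruction. We prove that, at fixed confidence, a loss change at radius $k$ contributes only about $1/k$ times its size, and that this weight cannot be improved. The resulting certificate has small explicit constants. It needs no global stability assumption, no validation set, and no supremum over test instances.

## 2 Related Works

**Algorithmic Stability Bounds.** High-probability bounds under uniform stability were developed by Bousquet and Elisseeff (2002), Feldman and Vondrák (2019), and Bousquet, Klochkov and Zhivotovskiy (2020). Nguyen-Cung and Nguyen (2026a) removed the last factor $\log n$. For a uniformly $\gamma$-stable algorithm with losses in $[0,1]$, they bound the absolute gap by
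$$33e\,\gamma\log(e^2/\delta)+e\sqrt{2\log(e^2/\delta)/n}.$$
Their sequel (2026b) treats Hilbert-valued statistics, variances and lower bounds. These results assume sensitivity bounds at all datasets. Kutin and Niyogi (2002) allow exceptional datasets, but require a bound on their probability. Our hypotheses concern only the sample that was drawn.

The proof of Theorem 2 borrows an idea from Nguyen-Cung and Nguyen (2026a), who interpret the expectation of a product as the expected number of fixed points of a random map. They bound this number through a second factorial moment on the cube. We instead find a local condition that at most one fixed point can satisfy. Our random map is the shared rejection sampler of Kleinberg and Tardos (2002) and Holenstein (2007).

**Certification and Local Sensitivity.** The closest work is EW, whose setting we adopt. It combines smooth sensitivity (Nissim, Raskhodnikova and Smith, 2007) with reachability analysis of training (Sosnin et al., 2024). EW also give a realized-gap bound, but it multiplies the global loss diameter by $\sqrt n$. Testing the distance to an unstable dataset goes back to Dwork and Lei (2009).

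**Isoperimetry.** Lemma 1 is a Gaussian-type isoperimetric inequality for Hamming distance. Its proof combines induction over slices, as in Talagrand (1995) and Bobkov (1997), with the one-dimensional case of the comparison of Bakry and Ledoux (1996). Bentkus (2007) has related sharp concentration results. We use the lemma as a tool and claim no priority for it.

## 3 Preliminaries

Let $S=(z_1,\dots,z_n)\sim\mu:=\mathcal D^n$, and let $\mathcal A_S$ be the output of a deterministic algorithm. Any random seed is fixed independently of $S$. Write
$$R(\mathcal A_S)=\mathbb E_{z\sim\mathcal D}\,\ell(\mathcal A_S,z),\qquad \operatorname{gap}(S)=R(\mathcal A_S)-\frac1n\sum_i\ell(\mathcal A_S,z_i).$$
Hamming distance is $d$, and $S^{(i)}$ is $S$ with $z_i$ replaced by $z_i'$. As in EW, all sets, functions and suprema are assumed measurable, and the expected gap is assumed to exist. Throughout, $G$ is an independent standard normal variable with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$.

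### 3.1 Generalization Bounds from Smooth Stability

**Definition 1 (Stability Profile).** Let $\epsilon(S)$ be either of the dataset-specific stabilities of EW,
$$\bar\epsilon(S)=\sup_{i,z_i',z}|\ell(\mathcal A_S,z)-\ell(\mathcal A_{S^{(i)}},z)|,\qquad \hat\epsilon(S)=\max_i\mathbb E_z\sup_{z_i'}[\ell(\mathcal A_S,z)-\ell(\mathcal A_{S^{(i)}},z)].$$
The *stability profile* $a(S)$ has entries $a_k(S)=\sup_{d(S,S')\le k}\epsilon(S')$ for $0\le k\le n$.

Both choices satisfy $\epsilon\ge0$ and $\mathbb E\operatorname{gap}\le\mathbb E\epsilon$ (EW, Proposition 1). The smooth stability is $B_\beta^*(S)=\max_k a_k(S)e^{-\beta k}$, which is finite exactly when $\epsilon$ is bounded. The main theorem of EW states that, for fixed $\beta>0$, with probability at least $1-\delta$,
$$\mathbb E\operatorname{gap}\le C_\beta B_\beta^*(S),\qquad C_\beta=\exp\Big(\beta\sqrt{\tfrac n2\log\tfrac1\delta}+\tfrac{n\beta^2}8\Big).\tag{1}$$

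## 4 Sharp Data-Specific Generalization Bounds

Every upper bound below is monotone in its local inputs, so sound bounds from a verifier may be substituted for them. Proofs are in Appendix A.

### 4.1 Averaged Profiles Certify the Expected Gap

**Definition 2 (Gaussian Average).** Let $\sigma=\frac12\sqrt{n+2+\log n}$. For $t\in\mathbb R$ and a sequence $a=(a_0,\dots,a_n)$, set
$$K_t=\min\{n,\lceil\sigma(t+G)_+\rceil\},\qquad \Psi_t(a)=\mathbb E_G\,a_{K_t}.$$
Given $\delta\in(0,\frac12)$, let $b=\Phi^{-1}(1-\delta)$. Let $U$ be a standard normal variable conditioned to exceed $b$, independent of $G$. Define $c\ge b$ by $\Pr[G+U-b>c]=\delta$.

**Theorem 1 (Generalization from the Averaged Profile).** *Let $\epsilon$ be bounded and $\delta\in(0,\frac12)$.*

1. *With probability at least $1-\delta$,*
$$\mathbb E\operatorname{gap}\le\Psi_c(a(S)).\tag{2}$$
2. *For any fixed $0<\psi_0\le\dots\le\psi_n$, with probability at least $1-\delta$,*
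$$\mathbb E\operatorname{gap}\le\Psi_b(\psi)\,\max_k\frac{a_k(S)}{\psi_k}.\tag{3}$$
3. *If $\delta\le\frac1{20}$, then $c<\sqrt{2\log(1/\delta)}$. Moreover, there is $n_0(\delta)$ such that, for all $n\ge n_0(\delta)$ and every $S$,*
$$\Psi_c(a(S))\le\inf_{\beta>0}C_\beta B_\beta^*(S).$$

In the range of part 3, inequality (2) implies (1) for all $\beta$ on a single event. This justifies optimizing $\beta$ continuously after seeing the data, for which EW note that an additional argument is needed.

No rule based on the profile can do asymptotically better than $\Psi_b$.

**Proposition 1 (Optimality for the Expected Gap).** *Let $\Gamma$ be coordinatewise nondecreasing. Suppose that $\Pr[\mathbb E\operatorname{gap}\le\Gamma(a(S))]\ge1-\delta$ for every learning problem with sample size $n$ and losses in $[0,1]$. Then every nondecreasing $a\in[0,1]^{n+1}$ satisfies*
$$\Gamma(a)\ge(1-o(1))\,\Psi_b(a)-e^{-n^{1/5}},$$
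*where $\delta$ is fixed, $n\to\infty$, and the $o(1)$ is uniform in $a$ and $\Gamma$.*

Taking $\psi=a$ in (3) attains $\Psi_b(a)$ at any prescribed positive profile. The single rule (2) serves all profiles, at the price of replacing $b$ by $c$. By part 3, $c-b\to0$ as $\delta\to0$.

In particular, take $\psi_k=e^{\beta k}$ with $\beta=\kappa/\sqrt n$, the scaling used by EW. Then (3) replaces $C_\beta$ by a constant tending to $\mathbb E e^{\kappa(b+G)_+/2}$. This limit is best possible: apply Proposition 1 to $a_k=\min\{1,\eta e^{\beta k}\}$, and let $n\to\infty$ and then $\eta\to0$.

### 4.2 Training Losses Certify the Realized Gap

We now bound the risk of the model that was actually trained.

**Definition 3 (Worst-Case Training Loss).** For $k\ge0$, let
$$u_{k,i}(S)=\sup_{d(S,S')\le k}\ell(\mathcal A_{S'},z_i),\qquad L_k(S)=\frac1n\sum_iu_{k,i}(S),\qquad \Delta_k(S)=L_k(S)-L_0(S).$$

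Thus $L_0$ is the empirical risk. A valid parameter domain at radius $k$, in the sense of EW, gives an upper bound on $L_k$ by certifying the loss at each training point.

**Theorem 2 (Risk from Worst-Case Training Losses).** *Let $\ell\ge0$. Fix $\lambda>0$ and $\delta\in(0,1)$, and put $p=\log(2/\delta)$. For every algorithm and distribution, with probability at least $1-\delta$,*
$$-\frac1\lambda\log\mathbb E_z e^{-\lambda\ell(\mathcal A_S,z)}\le\max_{0\le k\le n}\Big(L_k(S)-\frac{k}{4\lambda n}\Big)+\frac p{\lambda n}.\tag{4}$$
*If $\ell\le1$, the left side is at least $R(\mathcal A_S)-\lambda/8$, and also at least $(1-\lambda/2)R(\mathcal A_S)$.*

A weaker relative of (4) follows by applying a uniform-stability theorem to the Lipschitz envelope $\sup_{S'}[\ell(\mathcal A_{S'},z)-\gamma d(S,S')]$. That route places the maximum over $k$ inside the average over training points. Theorem 2 keeps it outside, so only the averages $\Delta_k$ matter.

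For a sequence $\omega$, write
$$\Lambda_p(\omega)=\max_{1\le k\le n}\frac{p}{p+k}\,\omega_k.$$

**Corollary 1 (Realized-Gap Certificates).** *Let $0\le\ell\le1$ and $p=\log(2/\delta)$. Fix $k\in\{1,\dots,n\}$ and $\gamma,\tau\ge0$. Each of the following statements holds with probability at least $1-\delta$.*

1. **One certification run.** $R(\mathcal A_S)\le L_k(S)+4p/k+k/(32n)$.
2. **Linear growth.** *If $\Delta_j(S)\le\gamma j$ for all $j$, then* $\operatorname{gap}(S)\le4\gamma p+\sqrt{p/(2n)}$.
3. **Arbitrary growth.** *If $\Lambda_p(\Delta(S))\le\tau$, then* $\operatorname{gap}(S)\le5\tau+\sqrt{p/(2n)}$.
4. **No parameters.** *With $q=p+\log\lceil5+\frac12\log_2n\rceil$,*
$$\operatorname{gap}(S)\le9\Lambda_q(\Delta(S))+\sqrt{q/(2n)}.$$

Uniform $\gamma$-stability implies the hypothesis of part 2 for both $\ell$ and $1-\ell$. Part 2 therefore contains the generalization bound of Nguyen-Cung and Nguyen quoted in Section 2, with smaller constants, and shows that its hypothesis is needed only as seen from the observed sample. Part 3 is sharp whatever the shape of the profile.

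**Proposition 2 (Optimality for the Realized Gap).** *There is a universal $c_0>0$ with the following property. For all $10\le p\le n$ and $0\le\omega_1\le\dots\le\omega_n\le1$, there is a learning problem with losses in $[0,1]$ in which, with probability at least $e^{-p}$, both*
$$\sup_{d(S,S')\le k}\ \sup_z|\ell(\mathcal A_{S'},z)-\ell(\mathcal A_S,z)|\le\omega_k\quad(1\le k\le n)$$
*and*
$$\operatorname{gap}(S)\ge c_0\big(\Lambda_p(\omega)+\sqrt{p/n}\big).$$

**Limitations.** We do not know whether $c$ can be replaced asymptotically by $b$ in (2). The threshold $n_0(\delta)$ and the constants in Section 4.2 are not optimized. The parameter-free realized-gap bound adds about $\log\log n$ to $p$. We report no experiments, and numerical tightness will depend on the verifier.

## 5 Examples

Fix $\delta$ and let losses lie in $[0,1]$.

**Two-level profiles.** With one local run, Algorithm 1 of EW returns a profile with two values. Put $k_0=\lceil\sigma(c+\sqrt{2\log n})\rceil$. Take $a_k=1/n$ for $k\le k_0$ and $a_k=1$ otherwise. Then
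$$\Psi_c(a)\le1/n+\bar\Phi(\sqrt{2\log n})\le2/n.$$
To evaluate (1), write $\beta(k_0+1)=t\log n$. Since $k_0^2\sim\frac n2\log n$, for every $t>0$ its right side is at least
$$\max\{n^{-1},n^{-t}\}\,e^{n\beta^2/8}=n^{-\min\{1,t\}+(1-o(1))t^2/4}\ge n^{-3/4-o(1)}.$$

**Linear neighborhood stability.** Proposition 3 of EW assumes $a_k(S)\le C(k+1)/n$ and obtains $O(C/\sqrt n)$. Take $\epsilon=\bar\epsilon$ and $C\ge1$. Replacing points one at a time gives
$$\Delta_k\le\min\Big\{1,\sum_{j<k}a_j\Big\}\le\min\{1,Ck^2/n\}\le k\sqrt{C/n}.$$
Corollary 1(2) therefore gives
$$\operatorname{gap}(S)\le4p\sqrt{C/n}+\sqrt{p/(2n)}.$$
This vanishes whenever $C=o(n)$, whereas the bound of EW requires $C=o(\sqrt n)$. The change of target is necessary: by Proposition 1, every monotone certificate for the expected gap is $\Omega(\min\{1,C/\sqrt n\})$ at the profile $\min\{1,C(k+1)/n\}$.

If the certified loss widths themselves grow linearly, so that $\Delta_k\le Ck/n$, the bound improves further to $4Cp/n+\sqrt{p/(2n)}$.

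## 6 Conclusion

Local stability certifies the expected and realized gaps at different scales. The expected gap is governed by a Gaussian average at radii of order $\sqrt n$. The realized gap is governed by a maximum with weights $p/(p+k)$, and can be certified from training losses alone. Both descriptions come with lower bounds for every profile, so substantially better certificates will require a verifier to report more than a profile.

## References

- D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.
- V. Bentkus. On measure concentration for separately Lipschitz functions in product spaces. *Israel J. Math.*, 2007.
- S. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.*, 1997.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
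- O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.
- C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.
- L. Elmecker-Plakolm and M. Wicker. Certification-enhanced generalization bounds. arXiv:2610.06238, 2026.
- V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, 1968.
- T. Holenstein. Parallel repetition: simplifications and the no-signaling case. *STOC*, 2007.
- J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *J. ACM*, 2002.
- S. Kutin and P. Niyogi. Almost-everywhere algorithmic stability and generalization error. *UAI*, 2002.
- T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026a.
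- T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026b.
- K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.
- P. Sosnin, M. Müller, M. Baader, C. Tsay and M. Wicker. Certified robustness to data poisoning in gradient-based training. Preprint, 2024.
- L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

## Appendix A: Proofs

### A.1 Two Comparison Lemmas

**Lemma 1 (Hamming Isoperimetry).** *If $\mu(A)=\Phi(x)$ with $x\in\mathbb R$, then $\Pr[d(S,A)\le k]\ge\Phi(x+k/\sigma)$ for every integer $k\ge0$.*

*Proof.* Define $v_1=2$ and
$$v_{j+1}=\frac{v_j^2}{v_j-1}=v_j+1+\frac1{v_j-1},\qquad \sigma_j=\frac{\sqrt{v_j}}2.$$
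Then $v_j\ge j+1$, so $v_n\le n+1+\sum_{j<n}1/j\le4\sigma^2$. Write $A^+$ for the set of points within distance one of $A$. By iteration, it suffices to prove that, in each dimension $j$,
$$\Phi^{-1}(\mathcal D^j(A^+))\ge\Phi^{-1}(\mathcal D^j(A))+1/\sigma_j.\tag{5}$$
Sets of measure zero or one satisfy (5) in the extended reals. For $j=1$, every nonempty $A$ has $A^+$ equal to the whole space.

Assume (5) in dimension $j$, and let $A$ be a set of positive measure in dimension $j+1$. Let $A_z$ be its slice with last coordinate $z$. Put $x(z)=\sigma_j\Phi^{-1}(\mathcal D^j(A_z))$ and $x^*=\sup_zx(z)>-\infty$. The slice of $A^+$ at $z$ contains $(A_z)^+$ and every $A_{z'}$. If $x^*=\infty$, then $A^+$ has full measure. Otherwise, set
$$X=\max\{x(z),x^*-1\}\quad(z\sim\mathcal D),\qquad H(t)=\mathbb E\,\Phi\big((X+t)/\sigma_j\big).$$
Then $\mathcal D^{j+1}(A)\le H(0)$, and the induction hypothesis gives $\mathcal D^{j+1}(A^+)\ge H(1)$.

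The probability density $h=H'$ satisfies
$$(\log h)''(t)=-\frac1{\sigma_j^2}+\frac{\operatorname{Var}_t(X)}{\sigma_j^4}\le-\frac1{\sigma_j^2}+\frac1{4\sigma_j^4}=-\frac1{\sigma_{j+1}^2}.$$
Here $\operatorname{Var}_t$ is the variance after reweighting by $\phi((X+t)/\sigma_j)$. It is at most $\frac14$ because $X\in[x^*-1,x^*]$.

Fix $t$, and let $g$ be the normal density with variance $\sigma_{j+1}^2$ that gives mass $H(t)$ to $(-\infty,t]$. The ratio $h/g$ is log-concave, so it is at most $h(t)/g(t)$ on one of the two half-lines with endpoint $t$. The two densities give equal mass to that half-line, so $h(t)\ge g(t)$. Equivalently, $(\Phi^{-1}\circ H)'(t)\ge1/\sigma_{j+1}$. Integrating over $[0,1]$ proves (5). ∎

**Lemma 2 (Gaussian Overshoot).** *For every real $x$, $\Pr[U>x+(c+G)_+]\le\bar\Phi(x)$.*

*Proof.* Suppose first that $x\ge b$. The event requires $U>x$, which has probability $\bar\Phi(x)/\delta$. Given $U>x$, the variable $U-x$ has tail
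$$\frac{\bar\Phi(x+w)}{\bar\Phi(x)}\le\frac{\bar\Phi(b+w)}{\bar\Phi(b)}=\Pr[U-b>w]\qquad(w\ge0),$$
by log-concavity of $\bar\Phi$. The probability in the lemma is therefore at most $\delta^{-1}\bar\Phi(x)\Pr[U-b>c+G]$. This equals $\bar\Phi(x)$ by the symmetry of $G$ and the definition of $c$.

For $x<b$, put $V=c-U$. The probability is at most $\Pr[U>x+c+G]=\mathbb E\bar\Phi(x+V)$. The function $f(x)=\mathbb E\bar\Phi(x+V)-\bar\Phi(x)$ vanishes at $b$ and tends to zero at $\pm\infty$. Moreover,
$$f'(x)=\phi(x)(1-h(x)),\qquad h(x)=\mathbb E e^{-xV-V^2/2},$$
and $h$ is finite and convex. Rolle's theorem gives $x_1<b<x_2$ with $h(x_1)=h(x_2)=1$. By convexity, $f$ is nonincreasing on $(-\infty,x_1]$ and nondecreasing on $[x_1,b]$. Hence $f\le0$ on $(-\infty,b]$. ∎

### A.2 Proof of Theorem 1

*Part 1.* Let $E$ be a set of samples with $\mu(E)\ge\delta$. We claim that, for every $A$,
$$\Pr[d(S,A)\le K_c\mid S\in E]\ge\mu(A).\tag{6}$$
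This is immediate if $\mu(A)\in\{0,1\}$. Otherwise write $\mu(A)=\Phi(x)$. For integers $k\ge0$, Lemma 1 gives
$$\Pr[d(S,A)>k\mid S\in E]\le\min\{1,\bar\Phi(x+k/\sigma)/\delta\}=\Pr[U>x+k/\sigma].$$
The left side vanishes at $k=n$, and $K_c/\sigma\ge(c+G)_+$ whenever $K_c<n$. Averaging over $G$ and applying Lemma 2 proves (6).

Now let $A_t=\{\epsilon>t\}$. We have $a_k(S)>t$ if and only if $d(S,A_t)\le k$. Consequently,
$$\mathbb E[\Psi_c(a(S))\mid S\in E]=\int_0^\infty\Pr[d(S,A_t)\le K_c\mid S\in E]\,dt\ge\int_0^\infty\mu(A_t)\,dt=\mathbb E\epsilon.$$
The set $\{S:\Psi_c(a(S))<\mathbb E\epsilon\}$ therefore has measure less than $\delta$. Since $\mathbb E\operatorname{gap}\le\mathbb E\epsilon$, this proves (2).

*Part 2.* Let $B(S)=\max_ka_k(S)/\psi_k$, and suppose that $\Pr[\Psi_b(\psi)B(S)<\mathbb E\epsilon]>\delta$. Then, for some $t<\mathbb E\epsilon/\Psi_b(\psi)$, the set $E=\{B\le t\}$ has measure at least $\delta=\Phi(-b)$. Taking a nearest point of $E$ shows that $\epsilon(S)\le t\,\psi_{d(S,E)}$ for every $S$. By Lemma 1, $d(S,E)$ is stochastically dominated by $K_b$. Thus $\mathbb E\epsilon\le t\,\Psi_b(\psi)$, a contradiction.

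*Part 3.* Define $y>0$ by $\delta=0.8e^{-y^2/2}$. Then $y\ge\sqrt{2\log16}>2.354$ and $\delta>2\phi(y)$. The Mills bound $\bar\Phi(x)\ge\phi(x)/(x+1/x)$ gives
$$\bar\Phi(y-0.8)\ge\frac{\phi(y-0.8)}{y}=\frac{e^{0.8y-0.32}}{\sqrt{2\pi}\,y}\,e^{-y^2/2}\ge\delta,$$
because the last fraction exceeds $0.8$ at $y=2.354$ and increases thereafter. Hence $y-b\le0.8$. Using $\Pr[U-b>w]\le e^{-bw-w^2/2}$ for $w\ge0$, we obtain
$$\Pr[G+U-b>y]\le\bar\Phi(y)+\int_0^\infty\phi(y-w)e^{-bw-w^2/2}dw\le\phi(y)\Big(\frac1y+\int_0^\infty e^{0.8w-w^2}dw\Big).$$
The last integral equals $\sqrt\pi e^{0.16}\Phi(0.4\sqrt2)<1.5$. The right side is thus below $2\phi(y)<\delta$, so $c\le y$.

Put $m=\mathbb E(c+G)_+\ge c$. The Mills bound and $\phi(y)<1/40$ give
$$m\le y+\phi(y)/y^2\le y+1/(40y),\qquad\text{so}\qquad m^2\le y^2+0.06<2\log(1/\delta).$$
Choose $n_0(\delta)$ so that $3+\log n+\sigma m\le\sqrt{\frac n2\log\frac1\delta}$ for all $n\ge n_0(\delta)$.

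Since $a_k\le B_\beta^*e^{\beta k}$, it remains to show that $\mathbb E e^{\beta K_c}\le C_\beta$. For $\beta\ge8$ this follows from $K_c\le n$. For $\beta<8$, use the Gaussian concentration inequality $\mathbb E e^{tf(G)}\le e^{t\mathbb Ef(G)+t^2/2}$, valid for $1$-Lipschitz $f$:
$$\log\mathbb E e^{\beta K_c}\le\beta+\beta\sigma m+\frac{\beta^2\sigma^2}2\le\beta(3+\log n+\sigma m)+\frac{n\beta^2}8\le\log C_\beta.\qquad∎$$

### A.3 Proof of Proposition 1

Let $z=(x,y)$, where $x$ is uniform on $[0,1]$ and $y$ is an independent fair bit. Put $T(S)=\sum_iy_i$, and let $u$ be the least integer with $\Pr[T\le u]>\delta$. Consider the algorithm with loss
$$\ell(\mathcal A_S,(x,y))=a_{(T(S)-u-1)_+}\,\mathbf 1\{x\notin\{x_1,\dots,x_n\}\}.$$
Its gap is $a_{(T-u-1)_+}$. If $T(S)\le u$, every dataset within distance $k+1$ of $S$ produces losses in $[0,a_k]$. Hence $a_k(S)\le a_k$ for all $k$, for either choice of $\epsilon$. This event has probability greater than $\delta$, so the validity and monotonicity of $\Gamma$ force
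$$\Gamma(a)\ge\mathbb E\operatorname{gap}=a_0+\sum_{k=1}^n(a_k-a_{k-1})\Pr[T\ge u+1+k].$$
On the other hand,
$$\Psi_b(a)=a_0+\sum_{k=1}^n(a_k-a_{k-1})\,\bar\Phi\big((k-1)/\sigma-b\big).$$

The Berry–Esseen theorem gives $u=n/2-b\sqrt n/2+O(1)$. Also, $\Pr[T\ge n/2+t\sqrt n/2]\sim\bar\Phi(t)$ whenever $t$ is bounded below and $t=o(n^{1/6})$ (Feller, 1968, Chapter VII). Since $\sigma=\frac{\sqrt n}2(1+O(\log n/n))$, the ratio of the two coefficients of $a_k-a_{k-1}$ tends to one, uniformly for $k\le n^{3/5}$.

For $k>n^{3/5}$ and large $n$, the Gaussian coefficient is at most $e^{-n^{1/5}}$. The increments $a_k-a_{k-1}$ are nonnegative and sum to at most one, which completes the proof. ∎

### A.4 Proof of Theorem 2

Put
$$w(S)=\mathbb E_ze^{-\lambda\ell(\mathcal A_S,z)}\in(0,1],\qquad\theta(S)=\max_{0\le k\le n}\big(\lambda n\Delta_k(S)-k/4\big)\in[0,\infty].$$
We will prove that
$$\mathbb E\big[w(S)^{-n}e^{-\lambda nL_0(S)-\theta(S)}\big]\le2.\tag{7}$$
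Markov's inequality then gives (4). The two lower bounds on the left side of (4) follow from Hoeffding's lemma and from $e^{-x}\le1-x+x^2/2$ for $x\ge0$, respectively.

*Construction.* For $1\le i\le n$ and $j\ge1$, take mutually independent variables $Z_{ij}\sim\mathcal D$ and $E_{ij}\sim\operatorname{Exp}(1)$. A dataset $S$ *accepts* entry $(i,j)$ if $E_{ij}>\lambda\ell(\mathcal A_S,Z_{ij})$. For $J\in\{1,2,\dots\}^n$, let $S_J=(Z_{iJ_i})_{i\le n}$.

Call $J$ a *fixed point* if, for every $i$, the first entry of row $i$ accepted by $S_J$ is $(i,J_i)$. Call a fixed point *safe* if
$$\#\{i:E_{iJ_i}\le\lambda u_{2m,i}(S_J)\}<m\qquad\text{for every integer }m\ge1.$$

*There is at most one safe fixed point.* Suppose that fixed points $J$ and $J'$ differ in $k\ge1$ rows, and put $m=\lceil k/2\rceil$. After exchanging their names if necessary, $J_i<J_i'$ in at least $m$ rows. In each such row, $S_{J'}$ rejects $(i,J_i)$. Since $d(S_J,S_{J'})\le2m$, each such row satisfies
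$$E_{iJ_i}\le\lambda\ell(\mathcal A_{S_{J'}},Z_{iJ_i})\le\lambda u_{2m,i}(S_J).$$
Thus $J$ is not safe.

*Counting safe fixed points.* Fix $J$. Then $S_J\sim\mu$, and we condition on $S_J=S$. The entries $(i,j)$ with $j<J_i$ are rejected independently, each with probability $1-w(S)$. Independently of these, the $n$ selected entries are all accepted with probability $e^{-\lambda nL_0(S)}$. Given their acceptance, the excesses $\xi_i=E_{iJ_i}-\lambda u_{0,i}(S)$ are independent $\operatorname{Exp}(1)$ variables.

Write $t_{m,i}=\lambda(u_{2m,i}(S)-u_{0,i}(S))$ and
$$P(S)=\Pr_\xi\big[\#\{i:\xi_i\le t_{m,i}\}<m\text{ for all }m\ge1\big].$$
The conditional probability that $J$ is a safe fixed point is
$$e^{-\lambda nL_0(S)}P(S)\prod_i(1-w(S))^{J_i-1}.$$
Take expectations and sum over $J$ by Tonelli's theorem. Since at most one $J$ is a safe fixed point,
$$\mathbb E\big[w(S)^{-n}e^{-\lambda nL_0(S)}P(S)\big]\le1.\tag{8}$$

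*The probability of safety.* It remains to show that $P(S)\ge\frac12e^{-\theta(S)}$. Fix $S$; we may assume $\theta<\infty$. Realize the $\xi_i$ as the first arrivals of independent unit-rate Poisson processes $\Pi_i$. Then
$$\#\{i:\xi_i\le t_{m,i}\}\le\sum_i\Pi_i(t_{m,i}).$$
Each $t_{m,i}$ is nondecreasing in $m$, so the sequence on the right has independent Poisson increments. It therefore has the law of $(\Pi(\lambda n\Delta_{2m}))_{m\ge1}$ for a single unit-rate process $\Pi$.

By the definition of $\theta$, and because $\Delta_k=\Delta_n$ for $k\ge n$, we have $\lambda n\Delta_{2m}\le\theta+m/2$ for every $m$. Requiring no arrival before time $\theta$ gives
$$P(S)\ge\Pr[\Pi(\theta+m/2)<m\ \ \forall m\ge1]\ge e^{-\theta}\Pr[\Pi(m/2)<m\ \ \forall m\ge1].$$

The ballot theorem (Takács, 1967) states that partial sums $Y_m$ of i.i.d. nonnegative integer variables satisfy
$$\Pr[Y_m<m\text{ for }1\le m\le M\mid Y_M]=(1-Y_M/M)_+.$$
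For $Y_m=\Pi(m/2)$, the right side has expectation at least $\frac12$. Letting $M\to\infty$ gives $P(S)\ge\frac12e^{-\theta}$. Together with (8), this proves (7). ∎

### A.5 Proof of Corollary 1

For each fixed $\lambda$, Theorem 2 gives, with probability at least $1-\delta$,
$$\operatorname{gap}(S)\le\max_{0\le j\le n}\Big(\Delta_j-\frac j{4\lambda n}\Big)+\frac p{\lambda n}+\frac\lambda8.\tag{9}$$

*Part 1.* Take $\lambda=k/(4n)$ in (4). We have $L_j-j/k\le L_k$ for $j\le k$ by monotonicity, and for $j>k$ because $L_j\le1$.

*Parts 2 and 3.* Take $1/\lambda=4n\gamma+\sqrt{n/(8p)}$. The last two terms of (9) sum to at most $4\gamma p+\sqrt{p/(2n)}$. Under the hypothesis of part 2, the maximum is zero. For part 3, take $\gamma=\tau/p$. Its hypothesis gives $\Delta_j\le\tau+\gamma j$, so the maximum is at most $\tau$.

*Part 4.* Let $N=\lceil5+\frac12\log_2n\rceil$. By a union bound, (9) holds with $q$ in place of $p$ simultaneously for $\lambda_r=2^{-r}\sqrt{8q/n}$, $0\le r<N$. Write $\Lambda=\Lambda_q(\Delta(S))\le1$, and choose the least $r$ with $4n\lambda_r\Lambda\le q$. Such an $r$ exists because $4n\lambda_{N-1}\le\sqrt{q/2}\le q$.

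Since $\Delta_j\le\Lambda+\Lambda j/q$, the maximum in (9) is at most $\Lambda$. If $r=0$, the other two terms sum to $\sqrt{q/(2n)}$. If $r>0$, minimality gives $q/(\lambda_rn)<8\Lambda$, and $\lambda_r/8\le\sqrt{q/(2n)}$. ∎

### A.6 Proof of Proposition 2

Let $F$ be the distribution function of $\operatorname{Bin}(n,\frac12)$. We first record that
$$F(n/2-s)\ge e^{-38s^2/n}\qquad\text{for }\sqrt n/2\le s\le n/4.\tag{10}$$
By Cantelli's inequality, $\operatorname{Bin}(n,\frac12-\frac{2s}n)$ gives mass at least $\frac12$ to $(-\infty,n/2-s]$. Its relative entropy with respect to $\operatorname{Bin}(n,\frac12)$ is at most $16s^2/n$, by the $\chi^2$ bound in each coordinate. Data processing gives $-\log F(n/2-s)\le32s^2/n+\log4$, which implies (10).

*The sampling term.* Take a constant algorithm whose loss is a fair bit. It satisfies every profile constraint. By (10) with $s=\sqrt{np/38}$, its gap is at least $\sqrt{p/(38n)}$ with probability at least $e^{-p}$.

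*The stability term.* Write $\Lambda=\Lambda_p(\omega)$. Let $k$ be the larger of $\lceil p\rceil$ and an index attaining $\Lambda$. Then $p\le k\le n$ and $\omega_kp/k\ge\Lambda/2$. Put $s=np/(800k)$. If $s<8k$, then $\Lambda\le2p/k<160\sqrt{p/n}$, and the constant algorithm suffices.

Assume therefore that $s\ge8k$. Then $s^2\ge8ks=np/100\ge n/10$ and $s\le n/800$, so (10) gives $F(n/2-2s)\ge e^{-152s^2/n}$. Starting at its left endpoint, the interval $[n/2-2s,n/2-s]$ contains at least $s/(4k)$ consecutive steps of length $2k$. Telescoping the ratios of $F$ over these steps yields $x\le n/2-s$ with
$$\frac{F(x)}{F(x+2k)}\ge e^{-608sk/n}=e^{-0.76p}.$$

Put $\rho=F(x+2k)$ and $N=\lceil1/(2\rho)\rceil$. Let $z$ be uniform on $\{0,1\}^N$. Hypothesis $j\in\{1,\dots,N\}$ has loss $\omega_k$ times the $j$th coordinate of $z$, and the algorithm returns the first empirical risk minimizer.

The $N$ coordinate sums of the sample are independent $\operatorname{Bin}(n,\frac12)$ variables. Consider the event that one sum is at most $x$ and all the others exceed $x+2k$. Since $(N-1)\rho\le\frac12\le N\rho$, its probability is
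$$NF(x)(1-\rho)^{N-1}\ge\frac{F(x)}{4\rho}\ge\tfrac14e^{-0.76p}\ge e^{-p}.$$

On this event, replacing at most $k$ points changes each sum by at most $k$ and leaves the minimizer unchanged. At any radius $j>k$, losses change by at most $\omega_k\le\omega_j$. All profile constraints therefore hold, and
$$\operatorname{gap}(S)\ge\omega_ks/n\ge\Lambda/1600.$$
The better of the two constructions proves the proposition. ∎
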